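# MONOTONE SURJECTIONS OF CONVEX SETS AND GENERALIZED VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which monotone operators map a closed convex set onto itself, as some projection algorithms for generalized variational inequalities require. We show that a uniformly continuous, strongly monotone operator between two bounded convex bodies, with values bounded away from the boundary, becomes a strongly monotone homeomorphism after a change in an arbitrarily thin boundary layer. For an arbitrary closed convex set, we determine exactly which values a strictly monotone self-surjection can take at a given point. The proof also gives a monotone form of Keller's theorem. Finally, on a bounded, uniformly convex and uniformly smooth body in infinite dimensions, the identity is the only weakly continuous self-surjection that is strictly and cyclically monotone.

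Keywords: generalized variational inequality, strongly monotone operator, range condition, cyclic monotonicity, weak continuity.

MSC2020: 47H05, 47J20, 49J40, 52A07.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For an operator $\phi:C\to H$, the variational inequality VIP$(C,\phi)$ asks for $x^*\in C$ with

$$\langle\phi(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Noor ([12]) inserted a second operator $\varphi$. For $\varphi:C\to C$, the resulting generalized variational inequality asks for $x^*\in C$ with

$$\langle\phi(x^*),\varphi(x)-\varphi(x^*)\rangle\ge0,\quad\forall x\in C.\tag{2}$$

We write $\mathrm{Sol}(C,\phi)$ and $\mathrm{Sol}(C,\phi,\varphi)$ for the two solution sets.

Projection algorithms for (2) are studied, for example, in [14, 15]. The algorithm of Yu, Chen and Zhu ([15]) updates $\varphi(x^k)$ and must then recover $x^k$. They assume that $\varphi$ is weakly continuous, strongly monotone and onto $C$. We call such an operator *admissible*. On a set without symmetry, it is not clear that any operator other than the identity qualifies, and for the identity (2) is just (1). This raises the question of the present paper: *how much freedom does a monotone operator have if it must map $C$ onto $C$, or onto another given convex set $D$?*

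The closest results known to us come from optimal transport. In $\mathbb R^n$, the Brenier map ([2]) between the uniform measures on two convex bodies is a monotone homeomorphism, by Caffarelli ([4]). Collins and Tong ([6]) proved that it is Hölder continuous with every exponent below one. Collins, Firester and Tong ([5, Corollary 1.5]) showed that it is never Lipschitz between polytopes with different numbers of vertices. The same holds for its inverse, so it is then not strongly monotone. The transport maps constructed in infinite dimensions ([8]) are defined almost everywhere.

Our purpose is to prove the following three results.

- On bounded convex bodies, surjectivity costs almost nothing in the interior. A uniformly continuous, strongly monotone operator with values bounded away from $\partial D$ can be made surjective by a change near $\partial C$ (Theorem 3.1). Hence any two such bodies in $H$ are related by the gradient of a strongly convex function. No measures are prescribed here.
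- For any closed convex $C$, put $D=C$. A strictly monotone surjection $C\to D$ sending $x$ to $y$ exists if and only if the normal cones satisfy
$$N_C(x)\cap(D-y)=\{0\}\quad\text{and}\quad N_D(y)\cap(C-x)=\{0\}.\tag{3}$$
The same holds for $D\ne C$ under span, separability and growth conditions (Theorem 3.2).
- Weak continuity can remove all this freedom. On a bounded, uniformly convex and uniformly smooth body in infinite dimensions, the identity is the only cyclically monotone admissible operator (Theorem 3.3).

For the vertices of two solid cones in $\mathbb R^n$, condition (3) appears in [5, Lemma 2.6]. There it yields two homogeneous convex functions whose set-valued subdifferentials map each cone onto the other. In that case Theorem 3.2 gives a single homeomorphism, not asserted to be homogeneous. It also strengthens Keller's theorem ([10]) that all infinite-dimensional compact convex subsets of Hilbert space are homeomorphic.

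## 2. Preliminaries

Throughout, $C,D\subset H$ are nonempty, closed and convex, $B$ is the closed unit ball, and $N_C(x)=\{n:\langle n,w-x\rangle\le0,\ \forall w\in C\}$. Weak continuity means sequential weak-to-weak continuity. A pair $(x,y)\in C\times D$ satisfying (3) is called *compatible*.

An operator $\varphi:C\to H$ is called

- strictly monotone if $\langle\varphi(x)-\varphi(x'),x-x'\rangle>0$ for $x\ne x'$;
- $\eta$-strongly monotone, where $\eta>0$, if $\langle\varphi(x)-\varphi(x'),x-x'\rangle\ge\eta\|x-x'\|^2$;
- cyclically monotone if $\sum_{i=1}^n\langle\varphi(x_i),x_{i+1}-x_i\rangle\le0$ whenever $x_{n+1}=x_1$.

**Remark 2.1.** Cyclic monotonicity, defined in the same way for set-valued operators, is preserved by sums, positive multiples, inverses, restrictions and pointwise limits. Both $N_C$ and $I-\mathrm{proj}_C$ are cyclically monotone. The latter is firmly nonexpansive and satisfies

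$$\langle x-\mathrm{proj}_C[x],x-w\rangle\ge\|x-\mathrm{proj}_C[x]\|^2,\quad\forall x\in H,\ w\in C.\tag{4}$$

A *convex body* is a bounded closed convex set with nonempty interior. We translate it so that $0$ is an interior point, and denote its gauge by $\gamma$. The body $C$ is called

- uniformly convex if for each $\epsilon>0$ there is $\delta\in(0,1)$ such that $\gamma(\frac{x+x'}2)\le1-\delta$ whenever $x,x'\in C$ and $\|x-x'\|\ge\epsilon$;
- uniformly smooth if $\sigma(s):=\sup\{\gamma(x+w)+\gamma(x-w)-2:\gamma(x)=1,\ \|w\|\le s\}=o(s)$ as $s\downarrow0$.

**Lemma 2.1** ([11, Chapter III]). *Let $A:C\to H$ be continuous and monotone. Suppose that $C$ is bounded, or that $C=H$ and $\langle A(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Then VIP$(C,A)$ has a solution, which is unique if $A$ is strictly monotone.*

**Lemma 2.2** ([13]). *If $\varphi:C\to H$ is cyclically monotone, there is a proper lower semicontinuous convex function $u$ on $H$ with $\varphi(x)\in\partial u(x)$ for all $x\in C$. Consequently,*

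$$u(x')-u(x)=\int_0^1\langle\varphi(x+t(x'-x)),x'-x\rangle\,dt,\quad\forall x,x'\in C.\tag{5}$$

**Lemma 2.3.** *If $\varphi:C\to D$ is strictly monotone and onto, then every pair $(x,\varphi(x))$ is compatible.*

*Proof.* Let $n\in N_C(x)$ and $\varphi(x)+n\in D$. Write $\varphi(x)+n=\varphi(x')$. Then $\langle\varphi(x')-\varphi(x),x'-x\rangle=\langle n,x'-x\rangle\le0$, so $x'=x$ and $n=0$. The same argument applies to $\varphi^{-1}$. □

## 3. Main results

We begin with an iterative construction of strongly monotone surjections and its convergence. We then treat prescribed values and weak continuity, and close with corollaries.

Let $C$ and $D$ be convex bodies. Fix $r>0$ and $R\ge1$ with $rB\subset C\cap D$ and $C\cup D\subset RB$. For $\varphi:C\to D$, set

$$\ell(\varphi)=\sup\{\|n\|:x\in C,\ n\in N_C(x),\ \varphi(x)+n\in D\}\le2R.$$

By Lemma 2.3, $\ell$ vanishes on strictly monotone surjections. The algorithm drives $\ell$ to zero by adding a large penalty to the operator and a small penalty to its inverse.

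Let $\theta_0,\varepsilon\in(0,1)$ and $\varepsilon_k=2^{-k-2}\varepsilon$.

**Algorithm 3.1.** *Start from an operator $\varphi_0:C\to\theta_0D$, with $k=0$.*

*Step 1. Given $\varphi_k:C\to\theta_kD$, put*

$$d=\frac{(1-\theta_k)r}2,\qquad\tau=1-\frac{\varepsilon_krd}{8R^3},\qquad\omega=\frac{\varepsilon_kd}{3R}.$$

*Choose $\delta\in(0,\varepsilon_k]$ so small that $8\delta R^2\le\varepsilon_kdr(1-\tau)$ and*

$$\|\varphi_k(x)-\varphi_k(x')\|\le\omega\quad\text{whenever }\|x-x'\|\le4\delta R^2/d.\tag{6}$$

*Step 2. Put $P=I-\mathrm{proj}_{(1-\delta)C}$, $M=I-\mathrm{proj}_{\tau D}$ and $b=8R^2/(\delta r^2)$. For $y\in H$, let $J(y)$ solve VIP$(C,\varphi_k+bP-y)$.*

*Step 3. For $x\in C$, let $\varphi_{k+1}(x)$ be the solution $y$ of*

$$J(y)+\varepsilon_kM(y)=x.\tag{7}$$

*Step 4. Put $\theta_{k+1}=(1+\tau)/2$, increase $k$ by one and repeat.*

**Theorem 3.1.** *Let $C,D$ be convex bodies, and let $\varphi_0:C\to\theta_0D$ be uniformly continuous and $\eta$-strongly monotone. Then Algorithm 3.1 is well defined, and $\{\varphi_k\}$ converges uniformly to a uniformly continuous operator $\varphi$ such that*

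(i) *$\varphi(C)=D$ and $\varphi$ is $\frac{\eta}{1+\varepsilon\eta}$-strongly monotone;*

(ii) *$\varphi=\varphi_0$ on $(1-\varepsilon)C$;*

(iii) *$\sup_C\|\varphi-\varphi_0\|\le\ell(\varphi_0)+\varepsilon$;*

(iv) *$\varphi$ is cyclically monotone if $\varphi_0$ is.*

*Proof.* Put $\eta_0=\eta$. Suppose that $\varphi_k:C\to\theta_kD$ is uniformly continuous and $\eta_k$-strongly monotone. Since $\tau\ge(1+\theta_k)/2$, we have

$$\varphi_k(C)+dB\subset\tau D.\tag{8}$$

By Lemma 2.1, $J$ is well defined. Put $G=J+\varepsilon_kM$ and $\eta_{k+1}^{-1}=\eta_k^{-1}+\varepsilon_k$. Remark 2.1 and the Cauchy–Schwarz inequality give

$$\begin{aligned}\langle G(y)-G(y'),y-y'\rangle&\ge\eta_k\|J(y)-J(y')\|^2+\varepsilon_k\|M(y)-M(y')\|^2\\&\ge\eta_{k+1}\|G(y)-G(y')\|^2.\end{aligned}\tag{9}$$

Thus $G$ is monotone and Lipschitz. Since $G-\varepsilon_kI$ is bounded, Lemma 2.1 shows that (7) has a solution.

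Fix $x\in C$ and a solution $y$. Write $z=J(y)$, $p=P(z)$, $m=M(y)$, $\bar x=(1-\delta)x$ and $\bar y=\varphi_k(\bar x)$. Since $y-\varphi_k(z)-bp\in N_C(z)$, monotonicity and (4) give

$$\langle z-\bar x,y-\bar y\rangle\ge b\|p\|^2.$$

By (4) and (8), we also have $\langle m,y-\bar y\rangle\ge d\|m\|$. Therefore,

$$b\|p\|^2+\varepsilon_kd\|m\|\le\langle x-\bar x,y-\bar y\rangle\le\delta R(2R+\|m\|).$$

As $\delta R\le\varepsilon_kd/2$, it follows that

$$\|p\|\le\frac{\delta r}2,\qquad\|x-z\|=\varepsilon_k\|m\|\le\frac{4\delta R^2}d.\tag{10}$$

Since $z-p\in(1-\delta)C$ and $(1-\delta)C+\delta rB\subset C$, we obtain

$$z+\tfrac{\delta r}2B\subset C,\qquad\text{and hence}\qquad y=\varphi_k(z)+bP(z).\tag{11}$$

By (9), $x$ determines $z$, and by (11) it determines $y$. So $\varphi_{k+1}$ is well defined and $\eta_{k+1}$-strongly monotone. By (10), $\|m\|\le r(1-\tau)/2$, so $y\in\theta_{k+1}D$. For two points $x,x'$, (9) now gives $\eta_k\|z-z'\|^2\le2R\|x-x'\|$. With (11), this shows that $\varphi_{k+1}$ is uniformly continuous.

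If $x\in(1-\delta)C$, then $\varphi_k(x)$ solves (7). Hence $\varphi_{k+1}=\varphi_k$ on $(1-\varepsilon)C$. By Remark 2.1, cyclic monotonicity passes from $\varphi_k$ to $J$, $G$ and $\varphi_{k+1}$.

Next, we estimate $y-\varphi_k(x)$. Put $\hat z=(z-p)/(1-\delta)\in C$. Then $p\in N_C(\hat z)$ and $\|\hat z-z\|\le\delta R+\delta r/2$. By (6), the vector $a=\varphi_k(z)-\varphi_k(\hat z)$ has norm at most $\omega$. By (8) and (11), both

$$\varphi_k(\hat z)+a+bp\qquad\text{and}\qquad\varphi_k(\hat z)-(d/\omega)a$$

belong to $D$. So does their convex combination $\varphi_k(\hat z)+\frac d{d+\omega}bp$. Thus $\|bp\|\le(1+\omega/d)\ell(\varphi_k)$. Using (6), (10) and (11), we get

$$\|\varphi_{k+1}(x)-\varphi_k(x)\|\le(1+\omega/d)\ell(\varphi_k)+\omega\le\ell(\varphi_k)+\varepsilon_k.\tag{12}$$

Now, we estimate $\ell(\varphi_{k+1})$. Let $n\in N_C(x)$ and $y+n\in D$. By (11),

$$\tfrac{\delta r}2\|n\|\le\langle n,x-z\rangle=\varepsilon_k\langle n,m\rangle.$$

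Applying (4) to the point $\tau(y+n)\in\tau D$ gives

$$\langle m,n\rangle\le(1-\tau)\langle m,y+n\rangle\le(1-\tau)R\|m\|.$$

When we combine these inequalities with (10), the factor $\delta$ cancels:

$$\ell(\varphi_{k+1})\le\frac{8(1-\tau)R^3}{rd}=\varepsilon_k.\tag{13}$$

Since $\sum_k\varepsilon_k=\varepsilon/2$, (12) and (13) give uniform convergence and (iii). Assertions (ii), (iv) and the modulus in (i) pass to the limit.

Finally, let $y\in D$ and let $x^k$ solve VIP$(C,\varphi_k-y)$. Then $y-\varphi_k(x^k)\in N_C(x^k)$, so its norm is at most $\ell(\varphi_k)\to0$. Hence $\varphi(x^k)\to y$. By strong monotonicity, $\{x^k\}$ is Cauchy, and $\varphi$ maps its limit to $y$. □

In the next theorem, the sets may be unbounded and may have empty interior. The proof makes a function and its conjugate strictly convex simultaneously. For norms, this idea is due to Asplund ([1]), and its Baire category form to Fabian, Zajíček and Zizler ([7]).

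**Theorem 3.2.** *Assume one of the following conditions:*

(c1): *$D=C$;*

(c2): *$C-C$ and $D-D$ have the same closed linear span, this span is separable, and there are $\kappa\in[0,1)$ and $c\ge0$ with*

$$\mathrm{dist}(x,D)\le\kappa\|x\|+c,\quad\mathrm{dist}(y,C)\le\kappa\|y\|+c,\quad\forall x\in C,\ y\in D.\tag{14}$$

*Let $(x_0,y_0)\in C\times D$. A strictly monotone surjection $\varphi:C\to D$ with $\varphi(x_0)=y_0$ exists if and only if $(x_0,y_0)$ is compatible. It can then be chosen cyclically monotone and, if both sets are compact or $\dim H<\infty$, also a homeomorphism.*

*Proof.* Necessity is Lemma 2.3. For sufficiency, translate the two sets separately so that $x_0=y_0=0$. In case (c1), we then have $D=C+a$ for some $a\in H$. In both cases, (14) holds with suitable constants.

For functions $u$ on $C$ and $v$ on $D$, define

$$u^\circ(y)=\sup_{x\in C}\{\langle x,y\rangle-u(x)\},\ y\in D,\qquad v^\circ(x)=\sup_{y\in D}\{\langle x,y\rangle-v(y)\},\ x\in C.$$

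Call $u:C\to\mathbb R$ a *potential* if it is a supremum of affine functions with slopes in $D$, or equivalently if $u^{\circ\circ}=u$. Define potentials on $D$ symmetrically. Finite maxima and convex combinations of potentials are potentials. Put

$$g(x)=\sup_{y\in D}\{\langle x,y\rangle-\tfrac12\|y\|^2\}=\tfrac12\|x\|^2-\tfrac12\mathrm{dist}(x,D)^2,\qquad u_0=\max\{0,g-1\},$$

and define $v_0$ on $D$ symmetrically. Both are potentials vanishing on the unit ball. By (14), both lie between $c_1\|\cdot\|^2-c_2$ and $\frac12\|\cdot\|^2$, for some $c_1,c_2>0$.

The potential $h=v_0^\circ$ is bounded on bounded sets, and satisfies $h\ge g$ and $h(0)=0$. If $x\in C\setminus\{0\}$, compatibility gives $x\notin N_D(0)$, so $g(x)>0$. Hence

$$u_0(x)<h(x),\quad\forall x\in C\setminus\{0\}.\tag{15}$$

Let $\mathcal X$ be the convex set of potentials $u$ with $u_0\le u\le v_0^\circ$. Let $\mathcal Y$ be the set of potentials $v$ with $v_0\le v\le u_0^\circ$. Give both the usual metric of uniform convergence on bounded sets.

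Conjugation is a bijection between $\mathcal X$ and $\mathcal Y$. For $\|y\|\le k$, the supremum defining $u^\circ(y)$ is nonnegative. It may therefore be restricted to the bounded set $\{x\in C:c_1\|x\|^2-c_2\le k\|x\|\}$, independently of $u$. The same is true for $v^\circ$, so conjugation is a homeomorphism. If $u_j\in\mathcal X$ converge to a function $u$ uniformly on bounded sets, this observation also gives $u_j=u_j^{\circ\circ}\to u^{\circ\circ}$. Hence $u\in\mathcal X$, and $\mathcal X$ is complete.

Next, we find a strictly convex potential $Q\le h$. In case (c1), take

$$Q(x)=\tfrac14\|x+a\|^2-\|a\|^2.$$

Its gradient $(x+a)/2$ lies in $D$, and $Q(x)\le\frac12\|x\|^2-\frac12\|a\|^2\le g(x)$. In case (c2), choose $\{d_j\}$ dense in $D\cap B$ and take

$$Q(x)=\sum_{j\ge1}2^{-j}\log\frac{1+\exp\langle x,d_j\rangle}2.$$

Its gradient lies in $D$. It is strictly convex on $C$, because the $d_j$ separate the points of $C$. Each logarithm is at most $\max\{0,\langle x,d_j\rangle\}\le h(x)$, because $v_0(d_j)=0$.

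Now put

$$w_j=\max\{u_0,\ (1-2^{-j})h+2^{-j}Q\},\qquad w=\sum_{j\ge1}2^{-j}w_j.$$

These functions belong to $\mathcal X$. Write $\Delta_u(x,x')=u(x)+u(x')-2u(\frac{x+x'}2)$. Suppose that $x\ne x'$ and that their midpoint is not $0$. By (15), for large $j$ the second entry in $w_j$ attains the maximum at this midpoint. That entry is strictly convex, so $\Delta_{w_j}(x,x')>0$. Thus $w$ is affine on no nondegenerate segment, that is, $w$ is strictly convex.

Set

$$S_k=\{(x,x')\in(C\cap kB)^2:\Delta_w(x,x')\ge1/k\},\qquad O_k=\{u\in\mathcal X:\inf\nolimits_{S_k}\Delta_u>0\}.$$

Each $O_k$ is open. It is dense, since it contains $(1-t)u+tw$ for all $u\in\mathcal X$ and $t\in(0,1)$. Every member of $\bigcap_kO_k$ is strictly convex. The same argument applies to $\mathcal Y$. By Baire's theorem, there is $u\in\mathcal X$ such that both $u$ and $v=u^\circ$ are strictly convex.

For $x\in C$, the function $v-\langle x,\cdot\rangle$ is lower semicontinuous, strictly convex and coercive on $D$. It attains its minimum $-u(x)$ at exactly one point. The symmetric statement holds for each $y\in D$. Hence the closed set

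$$\{(x,y)\in C\times D:u(x)+v(y)\le\langle x,y\rangle\}$$

is the graph of a bijection $\varphi:C\to D$. Since $\varphi(x)$ is a subgradient of the strictly convex function $u$, the operator $\varphi$ is strictly and cyclically monotone. Since $u(0)=v(0)=0$, we have $\varphi(0)=0$. Both $\varphi$ and $\varphi^{-1}$ have closed graphs and are bounded on bounded sets, which gives the last assertion. □

**Remark 3.1.** Condition (14) holds for any two bounded sets. By compactness of the unit sphere, it also holds for two closed convex cones in $\mathbb R^n$ with compatible vertices.

We now impose weak continuity. Identity (19) below is the analogue of a familiar identity for weakly continuous duality maps (cf. [9]). The iterated limits are those used for spreading models ([3]).

**Theorem 3.3.** *Assume the following conditions:*

(c3): *$\dim H=\infty$, and $C$ is a uniformly convex and uniformly smooth convex body;*

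(c4): *$\varphi:C\to C$ is onto, weakly continuous, strictly monotone and cyclically monotone.*

*Then $\varphi=I$.*

*Proof.* Let $rB\subset C\subset RB$. Since $C$ is weakly sequentially compact, $\varphi^{-1}$ also satisfies (c4). Take $u$ from Lemma 2.2, with Fenchel conjugate $u^*$, so that $\varphi^{-1}(y)\in\partial u^*(y)$. The functions $E=u-\frac12\|\cdot\|^2$ and $F=u^*-\frac12\|\cdot\|^2$ are Lipschitz on $C$. Every statement below about $(\varphi,E)$ also holds for $(\varphi^{-1},F)$. We shall prove that $E$ is constant.

The Fenchel and subgradient inequalities read

$$E(x)+F(y)\ge-\tfrac12\|x-y\|^2,\quad\text{with equality if }y=\varphi(x),\tag{16}$$

$$E(x')\ge E(x)+\langle\varphi(x)-x,x'-x\rangle-\tfrac12\|x'-x\|^2.\tag{17}$$

In particular, $E(\varphi(x))\ge E(x)+\frac12\|\varphi(x)-x\|^2$. So if $\varphi(K)\subset K$, then $\varphi(x)-x\to0$ along any sequence maximizing $E$ over $K$. By (17), for nonempty $K,K'\subset C$,

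$$\varphi(K)\subset K\subset K'+dB\quad\Longrightarrow\quad\sup_{K'}E\ge\sup_KE-\tfrac12d^2.\tag{18}$$

First, we show that $E$ hardly changes under small weakly null increments. Fix a free ultrafilter on $\mathbb N$, and let $\lim_k$ denote the limit along it. Let $s>0$ be small, and let $w=\{w_k\}$ satisfy $w_k\rightharpoonup0$ and $\|w_k\|\le s$. Put

$$e(w)=\lim_kE(w_k)-E(0),\qquad f(w)=\lim_kF(w_k)-F(0).$$

Suppose that $x\in C$ and $x+w_k\in C$ for large $k$. By (5), weak continuity and dominated convergence, $u(x+w_k)-u(w_k)\to u(x)-u(0)$. Therefore,

$$\lim_kE(x+w_k)=E(x)+e(w).\tag{19}$$

Set $\lambda=\lambda(s)=\sigma(2s)+s^2=o(s)$, so that $\lambda\le1$ for small $s$. If $\gamma(x)=1$, weak lower semicontinuity gives $\liminf_{k\to\infty}\gamma(x-(1+\lambda)w_k)\ge1$. Hence

$$\limsup_{k\to\infty}\gamma(x+(1+\lambda)w_k)\le1+\sigma(2s)<1+\lambda.$$

This extends to all $x\in C$, since each is a convex combination of two boundary points. So (19) applies at every point of $K'=(1+\lambda)^{-1}C$, and $\sup_{K'}E+e(w)\le\sup_CE$. By (18) with $K=C$, we get $e(w)\le\frac12R^2\lambda^2$. Likewise, $f(w)\le\frac12R^2\lambda^2$.

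By Lemma 2.3, $y=\varphi(0)$ has no nonzero normal, so it is an interior point. By (16), $E(w_k)+F(y+w_k)\ge E(0)+F(y)$ for small $s$. Thus $e(w)+f(w)\ge0$, and

$$|e(w)|\le\tfrac12R^2\lambda(s)^2.\tag{20}$$

Next, we transfer this estimate to $\varphi$. Fix an orthonormal sequence $\{\xi_k\}$, and put $\beta=\beta(s)=R\lambda(2s)=o(s)$. Take $s$ so small that $\beta\le s$ and (20) applies with $2s$. Suppose that $x+2sB\subset C$. The vectors

$$d_k=\varphi(x+s\xi_k)-\varphi(x)-s\xi_k$$

are weakly null. If $\alpha=\lim_k\|d_k\|>0$, then so are $h_k=\beta d_k/\max\{\alpha,\|d_k\|\}$. Apply (17) to $x+s\xi_k$ and $x+s\xi_k+h_k$, and use (19) and (20). This gives $\frac12\beta^2\ge-\frac12\beta^2+\alpha\beta-\frac12\beta^2$. In all cases,

$$d_k\rightharpoonup0,\qquad\lim_k\|d_k\|\le2\beta(s).\tag{21}$$

Now, we construct a chain of invariant sets. Write $S_N=N^{-1/2}(\xi_{k_1}+\dots+\xi_{k_N})$ and $\mathrm{Lim}=\lim_{k_1}\cdots\lim_{k_N}$. This is the limit along the product ultrafilter, to which "almost all" will refer. Define

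$$\Gamma(x,t)=\lim_N\mathrm{Lim}\,\gamma(x+tS_N),\qquad K_t=\{x:\Gamma(x,t)\le1\}.$$

Since $\mathrm{Lim}\,\|x+tS_N\|^2=\|x\|^2+t^2$, the sublinear function $\Gamma$ lies between $R^{-1}$ and $r^{-1}$ times the norm of $H\oplus\mathbb R$. In particular, it is weakly lower semicontinuous. Weak lower semicontinuity of $\gamma$ gives $\Gamma(x,t)\ge\gamma(x)$, so $K_t\subset K_0=C$.

We claim that $\varphi(K_t)\subset K_t$. Let $t>0$ and $\Gamma(x,t)<c<1$. Consider large $N$ with $\mathrm{Lim}\,\gamma(x+tS_N)<c$; these $N$ form a set in the ultrafilter. Put $s=t/\sqrt N$ and $x_j=x+s(\xi_{k_1}+\dots+\xi_{k_j})$. Weak lower semicontinuity gives $\mathrm{Lim}\,\gamma(x_j)<c$ for $0\le j\le N$. Once $2s\le(1-c)r$, we therefore have $x_j+2sB\subset C$ for almost all indices.

For these indices, put $z_j=\varphi(x_j)-\varphi(x)-(x_j-x)$. By (21),

$$\lim_{k_{j+1}}\|z_{j+1}\|^2\le\|z_j\|^2+4\beta(s)^2.$$

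Hence $\mathrm{Lim}\,\|z_N\|^2\le4N\beta(t/\sqrt N)^2\to0$. Since $\varphi(x)+tS_N=\varphi(x_N)-z_N$ and $\varphi(x_N)\in C$, we obtain $\Gamma(\varphi(x),t)\le1$. If $\Gamma(x,t)=1$, apply this to $(\mu x,\mu t)$ and let $\mu\uparrow1$, using weak continuity. The claim follows.

By weak compactness, there is a largest $T>0$ with $K_T\ne\emptyset$. Fix $x^*\in K_T$. By convexity, $x^*\in K_t$ for $0\le t\le T$.

Let $x,x'\in K_t$ with $\|x-x'\|\ge2\epsilon$, and let $\delta$ correspond to $\epsilon$ in the definition of uniform convexity. Apply that definition to $(x+tS_N)/c$ and $(x'+tS_N)/c$ with $1<c\le2$, take the limits, and let $c\downarrow1$. We get $\Gamma(\frac{x+x'}2,t)\le1-\delta$, so $t\le(1-\delta)T$. Consequently, $K_T=\{x^*\}$, $\varphi(x^*)=x^*$, and $\mathrm{diam}\,K_t\to0$ as $t\uparrow T$.

For $0\le t<t'<T$ and $x\in K_t$, convexity gives $x+\frac{t'-t}{T-t}(x^*-x)\in K_{t'}$. By (18),

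$$\sup_{K_{t'}}E\ge\sup_{K_t}E-2R^2\frac{(t'-t)^2}{(T-t)^2}.$$

Summing over finer and finer partitions of $[0,t]$ yields $\sup_{K_t}E=\sup_CE$ for every $t<T$. Letting $t\uparrow T$, we see that $x^*$ maximizes $E$ on $C$.

The sets $K_t$ do not depend on $\varphi$, so $x^*$ also maximizes $F$. By (16),

$$E(x)\ge-F(x)\ge-F(x^*)=E(x^*),\quad\forall x\in C.$$

Thus $E$ is constant, and (17) with $x'=\varphi(x)$ gives $\varphi(x)=x$. □

**Remark 3.2.** The following assumptions in Theorem 3.3 cannot be omitted.

(i) Infinite dimension and weak continuity: apply Theorem 3.1 to $\varphi_0=I/2$.

(ii) Cyclic monotonicity: rotate $B$ through an acute angle in one plane.

(iii) Uniform convexity: take $C=B+[-\xi,\xi]$ with $\|\xi\|=1$, and $\varphi(x)=x+h(\langle x,\xi\rangle)\xi$. Here $h\ne0$ is smooth, supported in $[-1,1]$, and $|h'|\le1/2$.

**Corollary 3.1.** *For any convex bodies $C,D\subset H$, there is a homeomorphism $C\to D$ which is strongly and cyclically monotone. In particular, its inverse is Lipschitz.*

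*Proof.* Apply Theorem 3.1 to $\varphi_0=\frac r{2R}I$. □

**Corollary 3.2.** *Let $C,D\subset H$ be compact convex sets such that $C-C$ and $D-D$ have the same closed linear span $V$. Then there is a strictly and cyclically monotone homeomorphism $C\to D$.*

*Proof.* Let $x_0=\sum_{j\ge1}2^{-j}c_j$, where $\{c_j\}$ is dense in $C$. If $n\in N_C(x_0)$, the numbers $\langle n,c_j-x_0\rangle$ are nonpositive and have weighted sum zero. Hence $n\perp V$. Choose $y_0\in D$ in the same way. Then $(x_0,y_0)$ is compatible, and Theorem 3.2 applies. □

Every infinite-dimensional compact convex subset of a Hilbert space is affinely isometric to one with $V=\ell^2$. So Corollary 3.2 contains Keller's theorem.

**Corollary 3.3.** *Let $C$ be closed and convex, $\phi:C\to H$ and $x\in C$.*

(i) *We have $x\in\mathrm{Sol}(C,\phi,\varphi)$ for some strictly monotone surjection $\varphi:C\to C$ if and only if $-\phi(x)\in N_C(y)$ for some $y\in C$ compatible with $x$.*

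(ii) *If $\dim H<\infty$ and $C$ is a convex body, the values $\varphi(x)$ of cyclically monotone admissible operators form a dense subset of the points compatible with $x$.*

(iii) *Under (c3), $\mathrm{Sol}(C,\phi,\varphi)=\mathrm{Sol}(C,\phi)$ for every cyclically monotone admissible $\varphi$.*

*Proof.* For surjective $\varphi$, (2) says that $-\phi(x^*)\in N_C(\varphi(x^*))$. So (i) follows from Theorem 3.2, and (iii) from Theorem 3.3.

For (ii), the inclusion is Lemma 2.3. Let $(x,y)$ be compatible, and take the homeomorphism $\psi$ of Theorem 3.2 with $\psi(x)=y$. For $s\in(0,1)$, the operator $\psi_s=(1-s)\psi+\frac s2I$ is strongly and cyclically monotone and maps $C$ into $(1-s/2)C$. We have $\ell(\psi_s)\to0$ as $s\downarrow0$. Otherwise, compactness would give $z\in C$ and $0\ne n\in N_C(z)$ with $\psi(z)+n\in C$, contrary to Lemma 2.3. Now apply Theorem 3.1 to $\psi_s$ and let $s,\varepsilon\downarrow0$. □

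**Remark 3.3.** For the cone of nonnegative functions in $L^2(0,1)$, we have $N_C(x)=\{n\le0:nx=0\}$. So compatible functions have the same zero set up to a null set, and every strictly monotone self-surjection preserves zero sets.

In $H^1(0,1)$, the opposite happens. The function representing evaluation at a point is positive on $[0,1]$, and hence is interior to the nonnegative cone. Every nonzero normal is therefore negative on all of $[0,1]$. So any two nonnegative functions that each have a zero are compatible, and some strictly monotone self-surjection sends one to the other.

## 4. Conclusion

We have examined the range condition used for the generalized variational inequality (2). On bounded convex bodies, strongly monotone surjections are plentiful. On arbitrary closed convex sets, condition (3) is the only restriction on a single value of a strictly monotone self-surjection. On uniformly convex and uniformly smooth bodies in infinite dimensions, a cyclically monotone admissible operator must be the identity. We have not decided whether the homeomorphism in Corollary 3.1 can also be Lipschitz, or whether Theorem 3.3 needs uniform smoothness.
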